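# A short proof of the facet theorem for the tree inequalities of min-cut clustering

Claude

*Autonomous unpublished manuscript*

Johnson, Mehrotra and Nemhauser characterized the tree inequalities that define facets of their clustering subproblem polytope, restricted to the nodes of the tree, when every node and every edge fits in the knapsack. We give a short proof of their theorem. One identity yields validity and the necessity of their condition, and the rank computation for sufficiency reduces to an identity matrix. Under the same assumption, we determine the extra condition needed when edge variables must equal products of node variables, and we treat forest inequalities on minimal dependent sets.

*Key words:* Clustering, knapsack constraint, Boolean quadric polytope, tree inequality, facet.

## 1. Introduction and formulation

Let $G(V,E)$ be a simple graph with node weights $w_i\ge 0$, and let $b$ be a capacity. A set of nodes is *independent* if its weight is at most $b$, and *dependent* otherwise. The min-cut clustering problem asks for a partition of $V$ into independent sets that minimizes the cost of the edges between them. Johnson, Mehrotra and Nemhauser [4] solve it by column generation, with a subproblem whose constraints are

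$$0\le z_{ij}\le x_i,\qquad z_{ij}\le x_j,\qquad ij\in E, \tag{1}$$

$$\sum_{i\in V}w_ix_i\le b,\qquad x\in\{0,1\}^V. \tag{2}$$

We write $P(G)$ for the convex hull of the solutions. This is the polytope $P_{\rm KQP}(G)$ defined by (15)–(17) of [4]. The constraints allow $z_{ij}=0$ even when $x_i=x_j=1$.

The main theorem of [4] says when a tree inequality defines a facet. The proof given there takes an unknown inequality containing the face. It eliminates the coefficients of the nontree edges by induction on path length, and then solves for the other coefficients node by node.

Our proof differs in two ways. First, we evaluate the slacks of (1) at the branches of the tree. The result is an identity matrix, so there are no coefficients to solve for. Second, we handle each nontree edge separately, by lowering its variable at one tight point. This removes the induction. It also repairs a gap, since the induction in [4] uses points that can violate (2) when the dependent set is not minimal.

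Padberg [7] studied the Boolean quadric polytope, which has no knapsack constraint. Mehrotra [6] and Macambira and de Souza [5] studied its cardinality constrained version, and Ferreira et al. [2] studied capacitated partitioning in the space of multicuts. The proof in [4] is the only one we know for arbitrary weights. We have not compared ours with the arguments of [5] and [6] for the cardinality case.

Several of our ingredients are known. The use of branches as tight points comes from [4]. After the node variables are complemented, the tree inequality is the pointwise form of the bound of Hunter [3] and Worsley [8] on the probability of a union. Rooting a tree at an absent node is a familiar way to prove validity, and Dettori and Di Gregorio [1] use it for a related family of inequalities. No result of these papers is assumed below.

Section 2 contains the whole proof of the theorem. Section 3, which is not needed for that proof, deals with exact products and with forests.

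## 2. Subproblem polytope—Tree inequalities

For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. Let $\chi(S)$ be the point whose $x$ and $z$ parts are the incidence vectors of $S$ and $E(S)$. The unit vector of the coordinate $z_e$ is denoted by $u_e$.

As in [4], we assume throughout that every single node, and the pair of ends of every edge, is an independent set. The points $\chi(S)$ for these sets and for $S=\emptyset$ are affinely independent. Hence $P(G)$ is full dimensional, and so is the polytope of every induced subgraph.

For a dependent set $C$, we put $G'=(C,E(C))$, $n=|C|$ and $m=|E(C)|$. If $G'$ is connected, our assumption gives $n\ge3$.

**Theorem 1** (Johnson, Mehrotra and Nemhauser [4]). *Let $C$ be a dependent set, let $T$ be a spanning tree of $G'$, and let $d_i$ be the degree of $i$ in $T$. The tree inequality*

$$\sum_{e\in T}z_e\le\sum_{i\in C}(d_i-1)x_i \tag{3}$$

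*is valid for $P(G)$. It defines a facet of $P(G')$ if and only if $C\setminus\{\ell\}$ is independent for every leaf $\ell$ of $T$.*

**Proof.** Let $s$ be the right side of (3) minus the left side. Each edge $ij\in T$ gives two arcs, $(i,j)$ and $(j,i)$. To the arc $(i,j)$ we attach the linear form
$$g_{ij}=x_i-z_{ij},$$
which is nonnegative by (1). For $r\in C$, let $A_r$ be the set of arcs directed away from $r$. The node $r$ is the tail of $d_r$ of these arcs, and every other node $i$ is the tail of $d_i-1$. Therefore

$$s=\sum_{(i,j)\in A_r}g_{ij}-x_r. \tag{4}$$

*Validity.* Since $C$ is dependent, every solution of (1)–(2) has $x_r=0$ for some $r\in C$. Then (4) gives $s\ge0$.

*Sufficiency.* Suppose that the leaf condition holds. The face $s=0$ of $P(G')$ is proper and contains the origin. It is therefore enough to find $n+m-1$ linearly independent vectors in its linear span $W$.

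For an arc $(i,j)$, let the *branch* $B_{ij}$ be the node set of the component of $T-ij$ that contains $i$. The other component contains a leaf of $T$, so $B_{ij}$ is independent. The only arc leaving $B_{ij}$ is $(i,j)$, so

$$g_{kl}(\chi(B_{ij}))=\begin{cases}1,&(k,l)=(i,j),\\0,&\text{otherwise.}\end{cases} \tag{5}$$

Taking $r=j$ in (4) now gives $s(\chi(B_{ij}))=0$. Hence $\chi(B_{ij})\in W$.

Next let $e\in E(C)\setminus T$. Some point $\chi(S)$ of the face has $z_e=1$. Indeed, if both ends of $e$ are leaves, let $S$ consist of these two ends, so that both sides of (3) vanish. Otherwise some leaf $\ell$ is not an end of $e$, and we take the branch $S=C\setminus\{\ell\}$. Lowering $z_e$ to $0$ preserves (1)–(2) and does not change $s$. Hence $u_e\in W$.

Every form $g_{kl}$ vanishes on these unit vectors. So (5) shows that the $2(n-1)$ vectors $\chi(B_{ij})$ and the $m-n+1$ vectors $u_e$ are together linearly independent. Their number is $n+m-1$.

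*Necessity.* Let $\ell$ be a leaf, with neighbor $v$, such that $C\setminus\{\ell\}$ is dependent. In the validity argument we can then always choose $r\ne\ell$. This puts $(v,\ell)$ in $A_r$, so $s\ge g_{v\ell}\ge0$ on $P(G')$. Thus both $s$ and $g_{v\ell}$ vanish on the face. They are not proportional, because $T$ has at least two edges. The face therefore has codimension at least two. □

A dependent set is *minimal* if all its proper subsets are independent. For such a set the leaf condition always holds, and we recover the star inequalities of [4].

**Corollary 2.** *If $C$ is a minimal dependent set and $i\in C$ is adjacent to all other nodes of $C$, then $\sum_{j\in C\setminus\{i\}}z_{ij}\le(n-2)x_i$ is valid for $P(G)$ and defines a facet of $P(G')$.* □

## 3. Exact products and forests

Requiring $z_{ij}=x_ix_j$ gives the polytope
$$Q(G)=\operatorname{conv}\{\chi(S): S\text{ independent}\}\subseteq P(G),$$
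which is also full dimensional. We determine what happens to Theorem 1 on $Q(G')$, and then pass from trees to forests.

Both arguments use the following count. Let $F$ be a spanning forest of $G'$ with $p$ components and degrees $d_i$, and put
$$s_F=p-1+\sum_{i\in C}(d_i-1)x_i-\sum_{e\in F}z_e .$$
Let $S\subseteq C$ and $R=C\setminus S$. The number of edges of $F$ that meet $S$ equals $\sum_{i\in S}d_i-|F\cap E(S)|$, and it also equals $n-p-|F\cap E(R)|$. Hence

$$s_F(\chi(S))=|R|-|F\cap E(R)|-1=c(R)-1, \tag{6}$$

where $c(R)$ is the number of components that $F$ induces on $R$. We call $S$ *tight* if $c(R)=1$.

### 3.1. Exact products

The leaf condition is not sufficient for $Q(G')$. Let $T$ be the path $1,2,3,4$, let $G'$ have the one further edge $13$, and take $w=(2,1,2,2)$ and $b=5$. The leaf condition holds, but $\{1,3,4\}$ is dependent. Inequality (3) is the sum of
$$z_{13}+z_{34}\le x_3\qquad\text{and}\qquad z_{12}+z_{23}-z_{13}\le x_2 .$$
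The first is the tree inequality of $\{1,3,4\}$, and the second holds whenever $z_{ij}=x_ix_j$. So (3) does not define a facet of $Q(G')$.

In this example, solution (c) in the proof of Theorem 1 of [4] is the infeasible point $\chi(\{1,3,4\})$. This is the gap mentioned in Section 1. Such sets turn out to be the only further obstruction.

For a nontree edge $e=ij$, let $i'$ and $j'$ be the neighbors of $i$ and $j$ on the tree path between them, and put $U_e=B_{ii'}\cup B_{jj'}$.

**Theorem 3.** *In the setting of Theorem 1, inequality (3) defines a facet of $Q(G')$ if and only if the leaf condition holds and $U_e$ is independent for every $e\in E(C)\setminus T$. In particular, it defines a facet when $C$ is minimal.*

**Proof.** Suppose that both conditions hold, and let $W$ be the span of the face. As before, $W$ contains every $\chi(B_{kl})$. The set $U_e$ is tight, so $W$ also contains

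$$\chi(U_e)-\chi(B_{ii'})-\chi(B_{jj'})=\sum_f u_f, \tag{7}$$

where $f$ runs over the edges of $G'$ between the two branches. One of these edges is $e$, and the others have longer tree paths. Induction on decreasing path length, as in [4], gives $u_e\in W$ for every nontree edge. The count in the proof of Theorem 1 now applies.

Conversely, the necessity of the leaf condition is proved exactly as before. Suppose that $U_e$ is dependent for some nontree edge $e=ij$, and let $S$ be tight and independent. Since $C\setminus S$ is connected in $T$, the components that $T$ induces on $S$ are the branches $B_{kl}$ of the arcs $(k,l)$ leaving $S$.

If $i$ and $j$ lay in different such components, then $C\setminus S$ would contain an inner node of the path from $i$ to $j$. Being connected and avoiding $i$ and $j$, it would be disjoint from $U_e$. This is impossible because $S$ is independent. So $S$ contains both $i$ and $j$ exactly when one of its components does, and the face satisfies
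$$z_e=\sum_{(k,l):\ i,j\in B_{kl}}g_{kl}.$$
This equation involves $z_e$, while $s=0$ does not. The face therefore has codimension at least two. □

### 3.2. Forest inequalities

**Theorem 4.** *Let $C$ be a minimal dependent set and let $F$ be a spanning forest of $G'$. The inequality $s_F\ge0$ is valid for $P(G)$ and defines a facet of $P(G')$. It defines a facet of $Q(G')$ if and only if no edge of $G'$ joins two components of $F$.*

**Proof.** Validity follows from (6), since lowering edge variables cannot decrease $s_F$. The face is proper in both polytopes because $s_F$ is not constant. By minimality, every tight set is independent.

Let $C_1,\dots,C_p$ be the node sets of the components of $F$, put $D_t=C\setminus C_t$, and define branches within each component. Consider the following vectors:

(a) $\chi(D_t\cup B_{ij})-\chi(D_t)$, for each $t$ and each arc $(i,j)$ of $F$ in $C_t$;

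(b) $\chi(D_t)-\chi(D_1)$, for $t=2,\dots,p$;

(c) $u_e$, for $e\in E(C)\setminus F$.

The forms $g_{kl}$ give an identity matrix on (a) and vanish on (b) and (c). The $x$ parts of (b) are linearly independent, and those of (c) are zero. So these $2(n-p)+(p-1)+(m-n+p)=n+m-1$ vectors are linearly independent. Those in (a) and (b) are differences of points of the face. It remains to show that those in (c) are parallel to it.

For $P(G')$, the ends of $e$ form an independent set, so some $\ell\in C$ is not an end of $e$. The set $C\setminus\{\ell\}$ is tight, and we lower $z_e$ at the corresponding point.

For $Q(G')$, suppose first that no edge joins two components. For $e=ij\notin F$ with ends in $C_t$, the vector
$$\chi(D_t\cup U_e)-\chi(D_t\cup B_{ii'})-\chi(D_t\cup B_{jj'})+\chi(D_t)$$
is parallel to the face and equals the right side of (7). The same induction applies.

If instead an edge $ij$ joins two components, no tight set omits both $i$ and $j$. The face then satisfies the further equation $z_{ij}=x_i+x_j-1$. Since $z_{ij}$ does not occur in $s_F$, the face is not a facet. □

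Theorem 3 of [4] states the condition on edges between components for $P(G')$. As Theorem 4 shows, it is necessary only when the products are exact.
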